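# Wolfe cuts approximate nonconvex multiobjective problems with few stationary points at the convex rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems with $p$ objectives, normalized to $[0,1]$, and locally Lipschitz data. The feasible set is compact and is given by equality and inequality constraints that satisfy a constraint qualification. Suppose that the scalarizations lying between the weighted sum and the reference point problem have at most $B$ Karush–Kuhn–Tucker points in mean square, counted with Morse multiplicity. We prove that the upper image is then determined to within $\epsilon$ by $O(B\epsilon^{-(p-1)/2})$ rounded Wolfe cuts and binary matrices with $O(B^2\epsilon^{-(p-1)/2})$ nonzero entries. The constants depend only on $p$, and no convexity is assumed. Consequently, for fixed $B$ these problems have the metric entropy of convex problems, up to a logarithm. For $p\geq4$ this fails if only local minimizers are counted. The bounds concern the size of an approximation, not the time needed to compute it.

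**Keywords:** Multiobjective optimization, Wolfe duality, approximation algorithm, metric entropy, nonsmooth Morse theory.

**MSC(2020):** Primary: 90C29; Secondary: 49J52, 90C26, 41A46.

## 1. Introduction

A problem with $p$ objectives usually has infinitely many nondominated points. An algorithm can therefore only return a finite description of the upper image, correct up to a tolerance $\epsilon$. We ask how long this description has to be. Throughout, $d=p-1$.

For convex problems the answer is classical. One needs $O(\epsilon^{-d/2})$ halfspaces [6, 10], and the number of bits needed, the metric entropy, has the same order [5]. Benson's algorithm [4] and its convex extensions [11, 18] build such descriptions one cut at a time. Some variants are known to attain this order [1, 3].

For nonconvex problems the usual formats are finite point sets and unions of boxes; see [12, 23]. They need of order $\epsilon^{-d}$ elements even for a flat front, and for arbitrary problems no format does better (Example 6.1). Second-order accuracy is known under additional regularity. Lovison [19] obtains it for generic smooth maps, with constants that depend on derivatives. For semialgebraic problems it follows from smooth parametrization [24], with constants that depend on the degrees and the number of variables.

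Shafiei [21] obtains the cuts of Benson's algorithm from the nonsmooth Wolfe dual. This permits nonconvex data, but the upper image must still be convex, and every stationary point of the Lagrangian must be a global minimizer. We show that the convex rate survives when both requirements are replaced by a bound on the *number* of stationary points.

The relevant scalarizations fix, for each of the first $d$ objectives, either its weight or its reference level. We say that a problem has *Wolfe number at most $B$* if they have at most $B$ Karush–Kuhn–Tucker (KKT) points in mean square over their parameters. Points are counted with a Morse multiplicity, which is one for a nondegenerate KKT point of a smooth problem. In particular, the KKT points must be isolated for almost all parameters. Strictly convex problems have Wolfe number at most one.

Assume Lipschitz data, a compact feasible set, normalized objectives, a constraint qualification and Wolfe number at most $B$. We prove the following.

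- The upper image is enclosed to within $\epsilon$ by $O(B\epsilon^{-d/2})$ rounded Wolfe cuts, linked by binary matrices with $O(B^2\epsilon^{-d/2})$ nonzero entries (Theorem 5.5).
- The metric entropy is $O\big((B^2+B\log(1/\epsilon))\epsilon^{-d/2}\big)$ (Theorem 5.6). The same quantity bounds the number of iterations of a Benson-type scheme that is supplied with a point of large error in each iteration (Corollary 5.7).
- The exponent $d/2$ is optimal. If only local minimizers are counted, the entropy is at least of order $\epsilon^{-(d-1)}$ (Examples 6.2 and 6.3).

The constants do not depend on the number of variables or constraints, on Lipschitz constants, or on curvature. To our knowledge, no earlier bound of the convex order rests on a count of stationary points alone. Unlike [21], we assume compactness, and we make no claim about running time.

The proof uses several known ideas. Sampling positions and slopes together at the scale $\sqrt\epsilon$ goes back to Dudley [10]. Recovering a function from the homology of a family of functions comes from the theory of generating functions [22]. Approximations of filtered objects by iterated cones are studied in [2, 14]. Our localization was suggested by the principle that such objects are local in position and slope modulo a small shift of the filtration; see [15]. The elimination step is the construction of a connection matrix [13, 20]. What is new is a localized complex that determines the upper image to within $\epsilon$ and has generators only at KKT points sampled on a grid of mesh comparable to $\sqrt\epsilon$.

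Section 2 fixes the notation, and Section 3 generalizes Benson's outer approximation. Section 4 introduces the Wolfe number. The main theorems are proved in Section 5, and Section 6 contains the lower bounds.

## 2. Preliminaries

Let $p\geq2$. We write $e$ for the all-ones vector, $t_+=\max\{t,0\}$, and $\lambda'=(\lambda_1,\dots,\lambda_d)$ for $\lambda\in\mathbb R^p$. The letter $C$ and all implied constants depend only on $p$. For functions, $\partial$ denotes Clarke's subdifferential [7].

Consider
$$\text{(P)}\qquad \min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad x\in\mathcal X=\{x\in\mathbb R^n:\ g(x)\leqq0,\ h(x)=0\},$$
with upper image $\mathcal P=f(\mathcal X)+\mathbb R^p_{\geqq}$. We always assume the following.

**(A1)** The maps $f,g,h$ are locally Lipschitz, $\mathcal X$ is nonempty and compact, and $f(\mathcal X)\subseteq[0,1]^p$.

**(A2)** If $x\in\mathcal X$, $\mu\geqq0$, $\mu^Tg(x)=0$ and $0\in\sum_j\mu_j\partial g_j(x)+\sum_k\nu_k\partial h_k(x)$, then $\mu=0$ and $\nu=0$.

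For $s\in\mathbb R^d$, the reference point problem is
$$(\mathrm P(s))\qquad v(s)=\min\{z:\ x\in\mathcal X,\ f(x)\leqq(s,0)+ze\}.$$
Thus $v(s)=\min_{x\in\mathcal X}\Phi(x,s)$, where
$$\Phi(x,u)=\max\{f_1(x)-u_1,\dots,f_d(x)-u_d,\ f_p(x)\}.$$
We have
$$\Phi(x,s)\leq\Phi(x,u)+\max_i\,(u_i-s_i)_+,\tag{2.1}$$
so $v$ is $1$-Lipschitz in the maximum norm.

Let $U=[-1,1]^d$. For a function $\varphi$ on $U$ put
$$\mathcal P[\varphi]=\{(s,0)+\varphi(s)e:\ s\in U\}+\mathbb R^p_{\geqq}.$$
Every $f(x)$ equals $(s,0)+te$ with $s\in U$ and $t\geq v(s)$. Hence $\mathcal P=\mathcal P[v]$, and
$$v\leq\varphi\leq v+\epsilon\ \text{ on }U\quad\Longrightarrow\quad\mathcal P[\varphi]\subseteq\mathcal P\subseteq\mathcal P[\varphi]-\epsilon e.\tag{2.2}$$
The uniform distance on $U$ between two value functions is the Hausdorff distance between their upper images in the maximum norm. The *metric entropy* of a class of problems is $\log_2$ of the least number of functions that approximate all its value functions on $U$ to within $\epsilon$.

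All chains have coefficients in $\mathbb F_2$, and $C_*(Y)$ is the singular chain complex of $Y$. A *quasi-isomorphism* is a chain map that induces an isomorphism in homology. A chain map that preserves finite filtrations is a quasi-isomorphism if it is one on the successive quotients.

We recall some critical point theory from [8, 9]. Let $\Psi$ be continuous on a metric space $M$. A point $w$ is *regular* if there are $r,\kappa>0$ and a continuous map $H:B(w,r)\times[0,r]\to M$ with
$$\operatorname{dist}(H(w',\tau),w')\leq\tau/\kappa,\qquad\Psi(H(w',\tau))\leq\Psi(w')-\tau.$$
Otherwise $w$ is *critical*. With $t=\Psi(w)$, the *critical group* is
$$\operatorname{Cr}(\Psi,w)=H_*\big(\{\Psi<t\}\cup\{w\},\ \{\Psi<t\}\big).$$
By excision it can be computed in any neighborhood of $w$. It vanishes at a regular point, as one sees by cutting off the deformation $H$. We use the second deformation lemma [8] in the following form.

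**Theorem 2.1.** *Let $M$ be compact and let $\Psi$ have finitely many critical points. Suppose that $(a,b)$ contains no critical value, and let $K_a$ be the set of critical points of value $a$. Then the inclusions*
$$\{\Psi<a\}\cup K_a\subseteq\{\Psi\leq a\}\subseteq\{\Psi<b\}$$
*induce isomorphisms in homology.*

## 3. Benson's algorithm and cut models

An affine function $\ell$ on $\mathbb R^d$ defines a *cut*, namely the halfspace $\{(s,0)+te:\ t\geq\ell(s)\}$. Benson's algorithm stores a list of cuts and keeps the points that satisfy all of them. This rule can only describe convex sets. We replace it by a linear-algebraic test on the set of satisfied cuts.

**Definition 3.1.** A *cut model* on a cube $Q\subseteq\mathbb R^d$ consists of affine functions $\ell_1,\dots,\ell_N$ and an $N\times N$ matrix $D$ over $\mathbb F_2$. We require that $D^2=0$, and that $\ell_i\leq\ell_j$ on $Q$ whenever $D_{ij}\neq0$. Let $E_t(s)\subseteq\mathbb F_2^N$ be spanned by the unit vectors whose indices $j$ satisfy $\ell_j(s)\leq t$. The *value* of the model, for the tolerance $\epsilon$, is
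$$\hat v_Q(s)=\min\{t:\ \text{some }z\in E_t(s)\text{ has }Dz=0\text{ and }z\notin DE_{t+2\epsilon}(s)\}.$$

The condition on $t$ says that the map $H(E_t(s))\to H(E_{t+2\epsilon}(s))$ is nonzero. It is checked by Gaussian elimination, with no reference to (P). Where $\hat v_Q$ is finite it equals one of the $\ell_j$, and it is piecewise affine. If $D=0$, it is the minimum of the $\ell_j$. Maxima arise from solutions of $Dz=0$ that need several cuts at once.

## 4. Nonsmooth Wolfe duality

A *Wolfe point* is a triple $\omega=(x,u,\lambda)\in\mathcal X\times\mathbb R^d\times\mathbb R^p_{\geqq}$ with $e^T\lambda=1$ and the following two properties.

- We have $\lambda_i=0$ unless the $i$-th term attains the maximum in $\Phi(x,u)$.
- For some $\mu\geqq0$ with $\mu^Tg(x)=0$ and some $\nu$,
$$0\in\sum_i\lambda_i\partial f_i(x)+\sum_j\mu_j\partial g_j(x)+\sum_k\nu_k\partial h_k(x).$$

These are the feasible points of the Wolfe dual of $(\mathrm P(u))$ in [21] that also satisfy the primal constraints and complementarity. The *Wolfe cut* of $\omega$ is $\lambda^Ty\geq\lambda^Tf(x)$. It corresponds to the affine function
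$$\ell_\omega(s)=\Phi(x,u)+\lambda'^T(u-s).$$
In general this halfspace does not contain $\mathcal P$.

Let $I\subseteq\{1,\dots,d\}$, let $J$ be its complement, and let $a\in\mathcal A_I=[-2,2]^I\times[0,1]^J$. Consider
$$(\mathrm H_I(a))\qquad\min_{x,u,z}\ z+\sum_{j\in J}a_ju_j\quad\text{s.t.}\quad x\in\mathcal X,\quad f(x)\leqq(u,0)+ze,\quad u_I=a_I.$$
For $J=\emptyset$ this is $(\mathrm P(a))$, and for $I=\emptyset$ it is a weighted sum problem. Its KKT points, with their multipliers $\lambda$, are the Wolfe points with $u_I=a_I$ and $\lambda_J=a_J$.

To define the multiplicity of such a point $\omega=(x,u,\lambda)$, replace the equations $u_I=a_I$ by kinks. Let
$$\theta(\tilde u)=\lambda'^T\tilde u+\sum_{i\in I}\big(\alpha_i(\tilde u_i-a_i)_++\beta_i(a_i-\tilde u_i)_+\big),\qquad\alpha_i\beta_i>0.\tag{4.1}$$
The *multiplicity* $m(\omega)$ is the supremum of $1$ and the dimensions of $\operatorname{Cr}(\Phi+\theta,(x,u))$ over all such $\theta$. The groups are computed on $\mathcal X\times\mathbb R^d$.

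**Definition 4.1.** Let $N_I(a)$ be the sum of the multiplicities of the Wolfe points of $(\mathrm H_I(a))$ with $u\in[-2,2]^d$. Problem (P) has *Wolfe number at most $B$*, where $B\geq1$, if each $N_I$ has a measurable majorant $\bar N_I$ whose square has mean at most $B^2$ over $\mathcal A_I$.

For smooth problems with almost everywhere nondegenerate scalarizations, this is just a count of KKT points, by part (i) of the next result. The argument for that part is the usual one in the Morse theory of KKT points [16].

**Proposition 4.2.**

(i) *Let the data be $C^\infty$. Suppose that a KKT point of $(\mathrm H_I(a))$ has independent active constraint gradients, strict complementarity and a nonsingular reduced Hessian. Then its multiplicity is one.*

(ii) *If the $f_i$ are strictly convex, the $g_j$ are convex and $h$ is affine, then (P) has Wolfe number at most one.*

*Proof.* We start with an observation. Suppose that, near the origin, a continuous function is either strictly increasing or strictly decreasing in the absolute value of each coordinate, on both sides of zero. Shrink the coordinates of the first kind to zero. This retracts the pair defining the critical group onto a cube and the punctured cube. Hence the group has dimension one.

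(i) Lowering $z$ to $\Phi$ shows that we may work with $z+\theta(u)$ on $\{x\in\mathcal X,\ z\geq\Phi(x,u)\}$. This set has local coordinates consisting of $\eta=u_I-a_I$, the slacks of the active inequalities, and further coordinates $\tau$. By strict complementarity the function increases with the slacks, so we shrink them to zero.

The smooth part $z+\lambda'^Tu$ is then critical at the origin, with nonsingular Hessian in $\tau$. The Morse lemma with parameters turns it into $\psi(\eta)+\sum\pm\tau_k^2$ with $\nabla\psi(0)=0$. The kinks dominate $\nabla\psi$ near the origin, and the observation applies.

(ii) We may assume
$$a_j>0\ \ (j\in J),\qquad\sum_{j\in J}a_j<1,\tag{4.2}$$
since almost every other parameter has no KKT point. For fixed $x$ and $u_I$, minimization over $(u_J,z)$ has a unique solution and leaves
$$\sum_{j\in J}a_jf_j(x)+\Big(1-\sum_{j\in J}a_j\Big)\max\{f_p(x),\ f_i(x)-u_i\ (i\in I)\}.\tag{4.3}$$
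This is strictly convex in $x$. So the minimizer $(x,u_J)$ is unique and continuous in $u_I$, and the optimal value $\psi(u_I)$ is convex.

KKT points are minimizers and satisfy $-\lambda_I\in\partial\psi(a_I)$. For almost every $a$, the function $\psi$ is differentiable at $a_I$, and then there is at most one Wolfe point. Moving $(x,u_J)$ linearly to the minimizer reduces the critical group to that of $\psi(u_I)+\lambda_I^Tu_I$ plus the kinks. The subgradients of $\psi$ tend to $-\lambda_I$ as $u_I\to a_I$, so the observation applies again. □

The next lemma is the only place where (A2) is used. Its proof is a standard pseudo-gradient argument.

**Lemma 4.3.** *Let $R=\prod R_i$ be a compact box with nonempty interior, and let $\theta(u)=\sum\theta_i(u_i)$ be continuous and piecewise affine. Suppose that $w=(x,u)$ is critical for $\Psi=\Phi+\theta$ on $\mathcal X\times R$. Then there is a Wolfe point $(x,u,\lambda)$ such that $\lambda_i\in\partial\theta_i(u_i)$ whenever $u_i\in\operatorname{int}R_i$.*

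*Proof.* Suppose not. Let $\mathcal N_R(u)$ be the normal cone of $R$ at $u$, and regard $g$ and $h$ as functions of $w$. Consider the union $G$ of the sets
$$\pi\,\partial\Psi(w)+\sum_j\mu_j\partial g_j(w)+\sum_k\nu_k\partial h_k(w)+(0,\zeta),$$
where $\pi\geq0$, $\mu\geqq0$, $\mu^Tg(x)=0$, $\zeta\in\mathcal N_R(u)$ and $\pi+\|\mu\|_1+\|\nu\|_1+\|\zeta\|_1=1$. The set $G$ is compact. It does not contain $0$: the case $\pi=0$ contradicts (A2), and the case $\pi>0$ gives the Wolfe point by Clarke's sum and maximum rules.

For $w'=(x',u')$, let $r(w',t)$ be the maximum of $0$, $\Psi(w')-t$, all $g_j(x')$, all $|h_k(x')|$, and the violations of the bounds defining $R$. Where $r>0$, let $\Gamma(w',t)$ be the convex hull of the subdifferentials in $w'$ of the terms attaining this maximum. As $(w',t)\to(w,\Psi(w))$, all limits of elements of $\Gamma$ lie in $G$. So, near this point, $\Gamma$ stays at distance greater than some $\kappa>0$ from $0$.

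Since $\Gamma$ is upper semicontinuous and convex valued, a partition of unity gives a locally Lipschitz vector field $V(w',t)$ on $\{r>0\}$ with $\|V\|\leq1$ and $\gamma^TV\leq-\kappa$ for all $\gamma\in\Gamma$. Along its trajectories, with $t$ fixed, $r$ decreases at rate at least $\kappa$. The trajectory from $w'$ therefore converges to a point $\Pi(w',t)$ with $r=0$, and has length at most $r(w',t)/\kappa$.

Put $\Pi(w',t)=w'$ where $r=0$. The length bound and continuous dependence on initial data show that $\Pi$ is continuous. Then $H(w',\tau)=\Pi(w',\Psi(w')-\tau)$ shows that $w$ is regular, a contradiction. □

## 5. An approximation algorithm

Let (P) have Wolfe number at most $B$, and let $0<\epsilon\leq1/(52d)$. Put
$$\delta=\sqrt{\epsilon/(5d)},\qquad A=16d.$$
Then $A\delta\leq1$ and $3\epsilon<A\delta^2$.

### 5.1. Choosing the grids

Let $u^0,\lambda^0\in[0,\delta)^d$. In the $i$-th coordinate, the *reference grid* is $u_i^0+\delta\mathbb Z$ and the *weight grid* is $\lambda_i^0+\delta\mathbb Z$. A *grid problem* is a problem $(\mathrm H_I(a))$ with $a_I$ on the reference grid and $a_J$ on the weight grid. There are at most $C\delta^{-d}$ of them. The Wolfe points counted in the corresponding $N_I(a)$ are called *grid points*.

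**Lemma 5.1.** *The shifts can be chosen so that the sums over all grid problems satisfy*
$$\sum N_I(a)\leq CB\delta^{-d},\qquad\sum N_I(a)^2\leq CB^2\delta^{-d},\tag{5.1}$$
*and so that no grid point has both $u_i$ and $\lambda_i$ on their grids for the same $i$.*

*Proof.* Choose the shifts independently and uniformly. For each $I$ and $k=1,2$, the expectation of $\sum_a\bar N_I(a)^k$ is $\delta^{-d}\int_{\mathcal A_I}\bar N_I^k$. By Markov's inequality, (5.1) holds with positive probability.

The grid points of type $I$ depend only on $(u_I^0,\lambda_J^0)$ and are almost surely finite in number. The remaining shifts $(u_J^0,\lambda_I^0)$ almost surely avoid their coordinates $u_J$ and $\lambda_I$. Fubini's theorem applies because the set of Wolfe points, and hence the exceptional set of shifts, is $\sigma$-compact. □

Fix such shifts. Each grid point now belongs to exactly one grid problem. The cubes
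$$Q=q+[0,\delta]^d,\qquad q\in u^0+\delta\mathbb Z^d,\quad\|q-u^0\|_\infty\leq1+2\delta,$$
cover $U$. We construct a cut model on each of them.

### 5.2. Constructing a localized complex

Fix $Q=\prod Q_i$, and put
$$R=Q+[-2\delta,2\delta]^d\subseteq[-2,2]^d,\qquad M=\mathcal X\times R.$$
Let $\rho_i$ equal $A\delta^2$ on $Q_i$, vanish at distance at least $\delta$ from $Q_i$, and be affine on the two intervals between. Its slopes are $0$ and $\pm A\delta$. For $S\subseteq\{1,\dots,d\}$ put $\rho_S(u)=\sum_{i\in S}\rho_i(u_i)$.

Let $L$ be the vector space with basis the pairs $(c,S)$, where $c$ is a singular simplex in $M$. Its differential is
$$\partial(c,S)=(\partial c,S)+\sum_{i\in S}(c,S\setminus\{i\}).$$
The second term will cancel every stationary point whose $u$ is not close to $Q$.

Choose a box $\Xi$ with vertices on the weight grid and $[-1,2]^d\subseteq\Xi\subseteq[-2,3]^d$. Subdivide it along that grid. Let $T$ be the tensor product of the cellular complex of $(\Xi,\operatorname{bd}\Xi)$ with $L$. It has the basis $(\sigma,c,S)$, where $\sigma$ is a closed cell not contained in $\operatorname{bd}\Xi$.

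For $s\in Q$, define the *level* of a basis element by
$$\Lambda_s(\sigma,c,S)=\max\{\Phi(x,u)+\rho_S(u)+\xi^T(u-s):\ (x,u)\in\operatorname{im}c,\ \xi\in\sigma\}.$$
The differential does not increase levels. So the basis elements of level less than $t$ span a subcomplex $T_{<t}(s)$.

**Proposition 5.2.** *Let $s\in Q$. For $t\leq v(s)$, the complex $T_{<t}(s)$ is acyclic. Moreover, there is a cycle, all of whose terms have level $v(s)$, that is not a boundary in $T_{<v(s)+A\delta^2}(s)$.*

*Proof.* The definition of $T_{<t}(s)$ makes sense for any subdivision of $\Xi$ by coordinate hyperplanes. We first show that adding one hyperplane $\xi_i=r$ does not change its homology.

Each cell $\sigma$ that is split gives two halves $\sigma^\pm$ and their common face $\sigma^0$. For fixed $S$, let $O_\sigma$ be the open set of points of $M$ at which
$$\Phi+\rho_S+\max_{\xi\in\sigma}\xi^T(u-s)<t.$$
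The maximum over $\sigma$ is the larger of the maxima over $\sigma^-$ and $\sigma^+$. The maximum over $\sigma^0$ is the smaller of the two, because the function is linear in $\xi$ and the cells are boxes. Hence
$$O_\sigma=O_{\sigma^-}\cap O_{\sigma^+},\qquad O_{\sigma^0}=O_{\sigma^-}\cup O_{\sigma^+}.$$

The subdivision map $\sigma\mapsto\sigma^-+\sigma^+$ gives an injective chain map from the old complex to the new one. Filter its cokernel by $\dim\sigma+|S|$. The successive quotients are sums of mapping cones of the inclusions
$$C_*(O_{\sigma^-})+C_*(O_{\sigma^+})\subseteq C_*(O_{\sigma^-}\cup O_{\sigma^+}).$$
These cones are acyclic by the theorem on small singular chains. Thus the subdivision map is a quasi-isomorphism.

We may therefore take $\Xi$ as the only cell. The complex becomes $\bigoplus_SC_*(\{\psi+\rho_S<t\})$, where
$$\psi(x,u)=\Phi(x,u)+\max_{\xi\in\Xi}\xi^T(u-s).$$
Since $\Xi\supseteq[-1,2]^d$, inequality (2.1) gives
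$$\psi(x,u)\geq\Phi(x,u)+\sum_i\big(2(u_i-s_i)_++(s_i-u_i)_+\big)\geq v(s)+\|u-s\|_1.$$
Also $\rho_i(u_i)\geq A\delta^2-|u_i-s_i|$, because $s\in Q$ and $A\delta\leq1$. Thus $\psi+\rho_S\geq v(s)+A\delta^2$ whenever $S\neq\emptyset$.

For $t\leq v(s)+A\delta^2$, the complex is consequently just $C_*(\{\psi<t\})$. It is zero if $t\leq v(s)$. Otherwise the point $(x^*,s)$, with $x^*$ optimal for $(\mathrm P(s))$, is a nonbounding cycle. After subdivision, all terms of this cycle have level $\Phi(x^*,s)=v(s)$. □

### 5.3. Constructing the cuts

Let $\xi_\sigma$ be the componentwise smallest vertex of $\sigma$. Put
$$\Psi_{\sigma,S}(x,u)=\Phi(x,u)+\rho_S(u)+\xi_\sigma^T(u-q).$$
These functions do not depend on $s$. Assign the basis element $(\sigma,c,S)$ to the *block* $b=(\sigma,k)$, where
$$k=\big\lceil\delta^{-2}\max_{\operatorname{im}c}\Psi_{\sigma,S}\big\rceil.$$
Only finitely many blocks occur, and $|k|\leq C\delta^{-2}$. Write $T=\bigoplus_bT_b$, and give the block $b$ the cut
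$$\ell_b(s)=(k+4\dim\sigma)\delta^2+\xi_\sigma^T(q-s).\tag{5.2}$$

We compare this cut with the level. For $s\in Q$, let $\Lambda_s^0(\sigma,c,S)$ be the maximum of $\Phi+\rho_S+\xi_\sigma^T(u-s)$ on $\operatorname{im}c$. We have $|u_i-s_i|\leq3\delta$ on $R$, so
$$\Lambda_s^0\leq\Lambda_s\leq\Lambda_s^0+3\delta^2\dim\sigma,\qquad0\leq\ell_b(s)-\Lambda_s^0-4\delta^2\dim\sigma<\delta^2.$$
It follows that
$$\Lambda_s(\sigma,c,S)\leq\ell_b(s)<\Lambda_s(\sigma,c,S)+\epsilon.\tag{5.3}$$

Order the blocks by setting $(\tau,k')\preceq(\sigma,k)$ if $\tau\subseteq\sigma$ and $\ell_{(\tau,k')}\leq\ell_{(\sigma,k)}$ on $Q$. The differential is *triangular*, that is,
$$\partial T_b\subseteq\bigoplus_{b'\preceq b}T_{b'}.$$
This is clear for the differential of $L$. Passing from $\sigma$ to a facet raises $\Lambda_s^0$ by at most $3\delta^2$, and rounding adds less than $\delta^2$. The term $4\delta^2\dim\sigma$ pays for both.

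Let $\partial_b:T_b\to T_b$ be the diagonal part of $\partial$, and let $H_b$ be its homology.

**Proposition 5.3.** *There is a triangular differential $D$ on $\bigoplus_bH_b$ and a chain map $T\to\bigoplus_bH_b$ with the following property. For every downward closed set of blocks, the map restricts to a quasi-isomorphism between the corresponding sums.*

*Proof.* Fix a block $b$ and split $T_b=H_b\oplus W\oplus\partial_bW$, where $W$ is a complement of $\ker\partial_b$. Then $W\oplus\partial W$ is an acyclic subcomplex, with vector space complement
$$T'=H_b\oplus\bigoplus_{b'\neq b}T_{b'}.$$
Let $\pi$ be the projection onto $T'$ along this subcomplex, and give $T'$ the quotient differential $\pi\partial$.

For $w\in W$ we have $\pi(\partial_bw)=\partial_bw-\partial w$, which lies in blocks strictly below $b$. So $\pi$ and $\pi\partial$ are triangular. The diagonal parts of the other blocks are unchanged, and that of $H_b$ is zero.

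On a downward closed set containing $b$, the map $\pi$ is onto with the acyclic kernel $W\oplus\partial W$. On any other downward closed set it is the identity. Repeat this step for each block. □

Choose a basis of each $H_b$ and attach the cut $\ell_b$ to each basis vector. We show next that there are finitely many, so that together with $D$ they form a cut model on $Q$.

### 5.4. Counting the cuts

Call a grid point $(x,u,\lambda)$ *near* $(Q,\sigma)$ if
$$u\in Q+[-\delta,\delta]^d,\qquad\|\lambda'-\xi_\sigma\|_\infty\leq A\delta.$$
Let $n(Q,\sigma)=\sum_k\dim H_{(\sigma,k)}$.

**Proposition 5.4.** *We have*
$$n(Q,\sigma)\leq2^d\sum_{\omega\text{ near }(Q,\sigma)}m(\omega).$$
*If $H_{(\sigma,k)}\neq0$, then $|\ell_{(\sigma,k)}-\ell_\omega|\leq C\epsilon$ on $Q$ for some $\omega$ near $(Q,\sigma)$.*

*Proof.* Write $\Psi_S=\Psi_{\sigma,S}$, and put
$$L_{\leq t}=\bigoplus_SC_*(\{\Psi_S\leq t\}),\qquad L_{<t}=\bigoplus_SC_*(\{\Psi_S<t\}).$$
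These are subcomplexes of $L$, since $\Psi_{S\setminus\{i\}}\leq\Psi_S$. The complex $(T_{(\sigma,k)},\partial_{(\sigma,k)})$ is $L_{\leq k\delta^2}/L_{\leq(k-1)\delta^2}$.

*Step 1: critical points.* Let $K$ be the set of points of $M$ that are critical for some $\Psi_S$. Lemma 4.3 gives a Wolfe point for each of them. If $u_i$ is not on the reference grid, then $u_i\in\operatorname{int}R_i$ and $\rho_i$ is affine near $u_i$. In that case $\lambda_i-\xi_{\sigma,i}\in\{0,\pm A\delta\}$, so $\lambda_i$ is on the weight grid. The Wolfe point is therefore a grid point, and $K$ is finite.

Subdivide $[(k-1)\delta^2,k\delta^2]$ at the values $\Psi_S(w)$, $w\in K$. For consecutive division points $t'<t$, the inclusion $L_{\leq t'}\subseteq L_{<t}$ is a quasi-isomorphism. This follows from Theorem 2.1 and the filtration by $|S|$. The long exact sequences then give
$$\dim H_{(\sigma,k)}\leq\sum_t\dim H(L_{\leq t}/L_{<t}),\tag{5.4}$$
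where $t$ runs over the division points in $((k-1)\delta^2,k\delta^2]$.

*Step 2: localization.* Fix such a $t$, and choose small disjoint open neighborhoods $O_w$ of the points $w\in K$. Put
$$Y_S=\{\Psi_S<t\}\cup\big(K\cap\{\Psi_S\leq t\}\big),\qquad L^w=\bigoplus_SC_*\big(O_w\cap Y_S,\ O_w\cap\{\Psi_S<t\}\big).$$
Since $Y_S\subseteq Y_{S\setminus\{i\}}$, each $L^w$ is a complex.

The natural map $\bigoplus_wL^w\to L_{\leq t}/L_{<t}$ is a quasi-isomorphism. For each fixed $S$ this follows from Theorem 2.1, excision, and the vanishing of critical groups at regular points. The filtration by $|S|$ gives the general statement. The same filtration gives
$$\dim H(L^w)\leq\sum_{S:\ \Psi_S(w)=t}\dim\operatorname{Cr}(\Psi_S,w).\tag{5.5}$$

*Step 3: cancellation.* Let $w=(x,u)$, and suppose that $u_i\notin Q_i+[-\delta,\delta]$ for some $i$. We may assume that $\rho_i=0$ on $O_w$. The summands of $L^w$ for $S$ and $S\cup\{i\}$ then coincide. So $L^w$ is the mapping cone of an identity map, and it is acyclic.

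*Step 4: the remaining points.* Now let $u\in Q+[-\delta,\delta]^d\subseteq\operatorname{int}R$, and let $w$ be critical for $\Psi_S$. Lemma 4.3 gives a grid point $\omega=(x,u,\lambda)$. Each $\lambda_i$ lies between the one-sided slopes at $u_i$ of the $i$-th summand of $\rho_S(u)+\xi_\sigma^Tu$. In particular, $\omega$ is near $(Q,\sigma)$.

Let $I$ be the set of indices with $u_i$ on the reference grid. For $i\notin I$, both slopes equal $\lambda_i$. For $i\in I$, both slopes are on the weight grid, whereas $\lambda_i$ is not, by Lemma 5.1. Hence $\lambda_i$ lies strictly between them.

Near $w$, the function $\Psi_S$ thus equals $\Phi+\theta$ up to a constant, with $\theta$ of the form (4.1). Therefore $\dim\operatorname{Cr}(\Psi_S,w)\leq m(\omega)$. Each pair $(S,w)$ contributes at only one value $t$. Summing (5.4) and (5.5) over $k$ proves the first assertion.

If $H_{(\sigma,k)}\neq0$, one of these pairs has $0\leq k\delta^2-\Psi_S(w)<\delta^2$. Then
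$$\ell_{(\sigma,k)}(s)-\ell_\omega(s)=\big(k\delta^2-\Psi_S(w)\big)+4\delta^2\dim\sigma+\rho_S(u)+(\xi_\sigma-\lambda')^T(u-s).$$
Each term is $O(\delta^2)$ for $s\in Q$. □

### 5.5. Approximation of the problem (P)

**Theorem 5.5.** *Let (P) satisfy (A1) and (A2) and have Wolfe number at most $B$. Let $0<\epsilon\leq1/(52d)$. Then $U$ is covered by cubes $Q$ carrying cut models with the following properties.*

(i) *We have $v\leq\hat v_Q\leq v+\epsilon$ on $Q$. If $\hat v(s)=\min_{Q\ni s}\hat v_Q(s)$, then*
$$\mathcal P[\hat v]\subseteq\mathcal P\subseteq\mathcal P[\hat v]-\epsilon e.$$

(ii) *Altogether there are at most $CB\epsilon^{-d/2}$ cuts, and the matrices have at most $CB^2\epsilon^{-d/2}$ nonzero entries.*

(iii) *On its cube, each cut is within $C\epsilon$ of the Wolfe cut of a KKT point of a grid problem. There are at most $C\epsilon^{-d/2}$ grid problems.*

*Proof.* (i) Fix $s\in Q$, and let $F_t$ be the sum of the $T_b$ with $\ell_b(s)\leq t$. These blocks form a downward closed set. By Proposition 5.3, the test in Definition 3.1 succeeds at $t$ exactly when $H(F_t)\to H(F_{t+2\epsilon})$ is nonzero.

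Let $t<v(s)$, and put $t'=\min\{v(s),t+\epsilon\}$. By (5.3),
$$F_t\subseteq T_{<t'}(s)\subseteq F_{t+2\epsilon}.$$
The middle complex is acyclic by Proposition 5.2, so the test fails.

Now let $t=v(s)+\epsilon$. By (5.3), the cycle of Proposition 5.2 lies in $F_t$. Since $3\epsilon<A\delta^2$, we have $F_{t+2\epsilon}\subseteq T_{<v(s)+A\delta^2}(s)$, where that cycle does not bound. So the test succeeds. The inclusions follow from (2.2).

(ii) Each grid point is near at most $C$ pairs $(Q,\sigma)$. Proposition 5.4 and (5.1) give
$$\sum_{Q,\sigma}n(Q,\sigma)\leq CB\delta^{-d}.$$

For a grid problem $(I,a)$, let $N_{I,a}(Q,\sigma)$ be the total multiplicity of its grid points near $(Q,\sigma)$. For a given pair $(Q,\sigma)$, this number is nonzero for at most $C$ grid problems. By the Cauchy–Schwarz inequality,
$$\sum_{Q,\sigma}n(Q,\sigma)^2\leq C\sum_{I,a}\sum_{Q,\sigma}N_{I,a}(Q,\sigma)^2\leq C\sum_{I,a}N_I(a)^2\leq CB^2\delta^{-d}.$$

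Since $D$ is triangular, it links a cut of $\sigma$ only to cuts of faces $\tau\subseteq\sigma$. Each cell has at most $3^d$ faces and is a face of at most $3^d$ cells. The number of positions in which a nonzero entry can occur is therefore at most
$$\sum_Q\sum_{\tau\subseteq\sigma}n(Q,\tau)\,n(Q,\sigma)\leq3^d\sum_{Q,\sigma}n(Q,\sigma)^2\leq CB^2\delta^{-d}.\tag{5.6}$$

(iii) This is the second assertion of Proposition 5.4. □

**Theorem 5.6.** *For $0<\epsilon\leq1/(52d)$, the class of all problems that satisfy (A1) and (A2) and have Wolfe number at most $B$ has metric entropy at most*
$$\mathcal H(B,\epsilon)=C\big(B^2+B\log(1/\epsilon)\big)\,\epsilon^{-(p-1)/2}.$$
*The numbers of variables and constraints are unrestricted.*

*Proof.* For each cut in Theorem 5.5, record the integer $k$ and the positions of $Q$ and $\sigma$ relative to their grids. This takes $O(\log(1/\epsilon))$ bits per cut. The list determines the positions counted in (5.6), and we record one bit for each position. Finally, record $u^0$ rounded down to $\delta^2\mathbb Z^d$. The whole record has at most $\mathcal H(B,\epsilon)$ bits.

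Suppose that a second problem, whose data we mark with a tilde, has the same record. Let $s\in U\cap Q$, and let $\tilde s=s+\tilde u^0-u^0$ be the corresponding point of $\tilde Q$. By (5.2), corresponding cuts at $s$ and $\tilde s$ all differ by the same number $(\lambda^0-\tilde\lambda^0)^T(q-s)$. Its absolute value is at most $d\delta^2$, and the values of the two models differ by the same number.

Hence $|v(s)-\tilde v(\tilde s)|\leq\epsilon+d\delta^2$. Since $\|s-\tilde s\|_\infty\leq\delta^2$, we get $|v(s)-\tilde v(s)|\leq2\epsilon$. Choose one value function for each record that occurs, and replace $\epsilon$ by $\epsilon/2$. □

Benson's algorithm repeatedly takes a reference point at which its approximation is poor, solves $(\mathrm P(s))$, and updates the approximation. Theorem 5.6 and the halving method [17] give a scheme of this form for nonconvex problems.

**Algorithm 1.** Approximation scheme for Wolfe number at most $B$

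*Initialization.*

- **(i1)** Let $\mathcal F$ be a family of at most $2^{\mathcal H(B,\epsilon)}$ functions given by Theorem 5.6.

*Iteration steps.*

- **(k1)** Let $\varphi$ be a pointwise median of $\mathcal F$. If $|\varphi-v|\leq\epsilon$ on $U$, stop. Otherwise take any $s\in U$ at which this fails.
- **(k2)** Solve $(\mathrm P(s))$.
- **(k3)** Delete all $\psi\in\mathcal F$ with $|\psi(s)-v(s)|>\epsilon$, and go to (k1).

*Result.*

- **(r1)** $\mathcal P[\varphi+\epsilon]\subseteq\mathcal P\subseteq\mathcal P[\varphi-\epsilon]$.

**Corollary 5.7.** *Under the assumptions of Theorem 5.5, step (k2) is executed at most $\mathcal H(B,\epsilon)$ times, however the points $s$ are chosen.*

*Proof.* Each execution of (k3) deletes at least half of $\mathcal F$. A member that is uniformly within $\epsilon$ of $v$ is never deleted. □

This corollary counts updates only. It does not count the search in (k1) or the work of handling $\mathcal F$. Likewise, Theorem 5.5 does not provide an efficient way to compute $D$.

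## 6. Examples

All examples have $\mathcal X=[0,\frac14]^d$ and
$$f(x)=(x,0)+\varphi(x)e,\qquad\varphi=\varphi_0+\varphi_1+\kappa\sum_{\zeta\in Z}\chi\Big(\frac{x-\zeta}{r}\Big),\qquad\varphi_0(x)=\frac12-\frac{e^Tx}{p}.$$
Here $\chi$ is a smooth function supported in the open unit ball, with $\chi(0)=1$. The set $Z$ is an arbitrary subset of a fixed $2r$-separated set $Z_r\subseteq\mathcal X$, and $r$ is small.

The constants $c_1,c_2$ below depend only on $p$ and satisfy $0<c_2\ll c_1\ll1$. They are chosen so that $|\varphi-\varphi_0|\leq\frac14$ and $\|\nabla(\varphi-\varphi_0)\|_1\leq\frac1p$ on $\mathcal X$. Then (A1) and (A2) hold, and $-\nabla\varphi$ is nonnegative with sum at most one. The mean value theorem gives
$$\Phi(x,u)=\varphi(x)+\max_i(x_i-u_i)_+\geq\varphi(u)\qquad(x,u\in\mathcal X).$$
Hence $v=\varphi$ on $\mathcal X$.

At each point of $Z_r$, the function $v$ can independently take two values that differ by $\kappa$. We choose $r$ so that $\kappa=3\epsilon$. The entropy of the family is then at least $|Z_r|$. By presenting these points in turn, one can also force $|Z_r|$ updates from any deterministic scheme of the form of Algorithm 1.

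**Example 6.1** (No assumption on stationary points). Let $\varphi_1=0$ and $\kappa=c_2r$, and take $|Z_r|=\Omega(r^{-d})$. The entropy is $\Omega(\epsilon^{-d})$. So some hypothesis beyond (A1) and (A2) is needed in Theorem 5.6.

**Example 6.2** (The exponent is optimal). Let $\varphi_1=c_1\|x\|^2$ and $\kappa=c_2r^2$, and take $|Z_r|=\Omega(r^{-d})$. This is the classical construction for convex functions [5, 10]. All objectives are strictly convex, so the Wolfe number is at most one by Proposition 4.2. The entropy is $\Omega(\epsilon^{-d/2})$. For fixed $B$, Theorem 5.6 and Corollary 5.7 are therefore optimal up to the logarithm.

**Example 6.3** (Local minimizers are not enough). Let $d\geq3$ and
$$\varphi_1(x)=-c_1\sqrt{r^2+(e^Tx-\tfrac18)^2},\qquad\kappa=c_2r.$$
Take $Z_r$ in the hyperplane $e^Tx=\frac18$, with $|Z_r|=\Omega(r^{-(d-1)})$. The entropy is $\Omega(\epsilon^{-(d-1)})$. We show that, for almost every $a$, the problem $(\mathrm H_I(a))$ nevertheless has at most $C$ local minimizers.

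Along any nonzero vector with entries in $\{0,1\}$, the second derivative of $\varphi_1$ is negative. On the supports of the bumps it is at most $-c_1(1+d)^{-3/2}/r$, while the bumps contribute $O(c_2/r)$. So $\varphi$ is strictly concave in all these directions.

We may assume (4.2). A local minimizer of $(\mathrm H_I(a))$ is determined by its component $x$. By (4.3), this component locally minimizes
$$\varphi(x)+\sum_{j\in J}a_jx_j+\Big(1-\sum_{j\in J}a_j\Big)\max\{0,\ x_i-a_i\ (i\in I)\}$$
on $\mathcal X$. Consider the equations
$$x_i=0,\quad x_i=\tfrac14\quad(1\leq i\leq d),\qquad x_i=a_i,\quad x_i-a_i=x_k-a_k\quad(i,k\in I).$$
Suppose that those satisfied by $x$ do not determine $x$. Then they remain satisfied along a line through $x$ whose direction has entries in $\{0,1\}$. Near $x$ this line is feasible, and on it the objective is $\varphi$ plus an affine function. Strict concavity contradicts local minimality. Thus $x$ is the unique solution of a subsystem, and there are at most $C$ subsystems.

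Since $d-1>d/2$, Theorem 5.6 is false for $p\geq4$ if only local minimizers are counted. The stationary points of the Wolfe dual that are not minimizers, which the hypotheses of [21] exclude, have to be counted as well.

## References

[1] M. Alshahrani, Convergence rates for $\ell_p$ norm minimization in convex vector optimization, arXiv:2605.14324, 2026.

[2] G. Ambrosioni, P. Biran and O. Cornea, Approximability for Lagrangian submanifolds, arXiv:2601.12506, 2026.

[3] Ç. Ararat, F. Ulus and M. Umer, Convergence analysis of a norm minimization-based convex vector optimization algorithm, *SIAM J. Optim.* **34** (2024), 2700–2728.

[4] H.P. Benson, An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem, *J. Global Optim.* **13** (1998), 1–24.

[5] E.M. Bronshtein, $\varepsilon$-entropy of convex sets and functions, *Siberian Math. J.* **17** (1976), 393–398.

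[6] E.M. Bronshtein and L.D. Ivanov, The approximation of convex sets by polyhedra, *Siberian Math. J.* **16** (1975), 852–853.

[7] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[8] J.-N. Corvellec, On the second deformation lemma, *Topol. Methods Nonlinear Anal.* **17** (2001), 55–66.

[9] M. Degiovanni and M. Marzocchi, A critical point theory for nonsmooth functionals, *Ann. Mat. Pura Appl.* **167** (1994), 73–100.

[10] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* **10** (1974), 227–236.

[11] M. Ehrgott, L. Shao and A. Schöbel, An approximation algorithm for convex multi-objective programming problems, *J. Global Optim.* **50** (2011), 397–416.

[12] G. Eichfelder, P. Kirst, L. Meng and O. Stein, A general branch-and-bound framework for continuous global multiobjective optimization, *J. Global Optim.* **80** (2021), 195–227.

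[13] R. Franzosa, The connection matrix theory for Morse decompositions, *Trans. Amer. Math. Soc.* **311** (1989), 561–592.

[14] S. Guillermou, C. Viterbo and B. Zhang, Density of fibers for the filtered Fukaya category of $T^*N$, arXiv:2602.21759, 2026.

[15] Y. Ike and T. Kuwagaki, Microlocal categories over Novikov rings, arXiv:2307.01561, 2023.

[16] H.Th. Jongen, P. Jonker and F. Twilt, Nonlinear Optimization in Finite Dimensions, Kluwer, Dordrecht, 2000.

[17] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Mach. Learn.* **2** (1988), 285–318.

[18] A. Löhne, B. Rudloff and F. Ulus, Primal and dual approximation algorithms for convex vector optimization problems, *J. Global Optim.* **60** (2014), 713–736.

[19] A. Lovison, Singular continuation: generating piecewise linear approximations to Pareto sets via global analysis, *SIAM J. Optim.* **21** (2011), 463–490.

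[20] J.W. Robbin and D.A. Salamon, Lyapunov maps, simplicial complexes and the Stone functor, *Ergodic Theory Dynam. Systems* **12** (1992), 153–183.

[21] N. Shafiei, Benson's algorithm for nonconvex multiobjective problems via nonsmooth Wolfe duality, *Bull. Iranian Math. Soc.* **43** (2017), 975–994.

[22] C. Viterbo, Symplectic topology as the geometry of generating functions, *Math. Ann.* **292** (1992), 685–710.

[23] L. Warnow, A common quality theory for approximations of the nondominated set in multi-objective optimization, arXiv:2612.38840, 2026.

[24] Y. Yomdin, $C^k$-resolution of semialgebraic mappings, *Israel J. Math.* **57** (1987), 301–317.
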